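# Worst-case complexity of a decomposition algorithm with partial derivative information: the price of not expanding the step

Claude

*Autonomous unpublished manuscript*

**Abstract** The decomposition algorithm of Liuzzi and Risi alternates a pattern search iteration, on the variables whose derivatives are missing, with a gradient iteration on the others. We study its basic form, with gradient steplength $1/L$, complete polling and a quadratic forcing function. Suppose that the pattern step is multiplied by $\theta$ after a failure and is never expanded, a choice that does not worsen the complexity order of pattern search alone. We prove that, for unit Lipschitz constant and initial gap, the worst-case number of iterations needed to find an $\varepsilon$-stationary point is $\exp\big((\tfrac43+o(1))\ln(1/\theta)\,\varepsilon^{-2}\big)$. For strongly convex functions with condition number $\kappa$, the complexity is polylogarithmic in $1/\varepsilon$ if $\theta\ge1-1/\kappa$. Otherwise it is a power of $1/\varepsilon$, whose exponent we find exactly. The same threshold holds for quadratics of unrestricted dimension, but for fixed $\theta$ their exponent grows like $\sqrt\kappa$ instead of $\kappa$. Any expansion factor larger than one restores the usual orders.

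**Keywords** Block decomposition method · Pattern search · Worst-case complexity · Lower bounds

## 1 Introduction

We are concerned with the problem

$$\min_{x=(y,z)\in\Re^n\times\Re^m} f(y,z),\tag{1}$$

where $f$ and $\nabla_zf$ can be evaluated but $\nabla_yf$ cannot. Liuzzi and Risi [12] proposed the following method for it.

**Algorithm 1**

**Data:** $x^0$, $\Delta^0>0$, $\theta\in(0,1)$, $\phi\ge1$, $c\ge1$, a forcing function $\sigma$, and a finite set $D$ of unit vectors that positively spans $\Re^n$. For $k=0,1,\dots$:

**Step 1(a).** If $f(y^k+\Delta^kp,z^k)\le f(x^k)-\sigma(\Delta^k)$ for some $p\in D$ (a *success*), set $\tilde y=y^k+\Delta^kp$ and $\Delta^{k+1}=\phi\Delta^k$. Otherwise (a *failure*), set $\tilde y=y^k$ and $\Delta^{k+1}=\theta\Delta^k$.

**Step 1(b).** Take any $y^{k+1}$ with $f(y^{k+1},z^k)\le f(\tilde y,z^k)$ and

$$\|y^{k+1}-y^k\|\le c\max\{\Delta^k,\ f(x^k)-f(y^{k+1},z^k)\}.\tag{2}$$

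**Step 2(a).** Compute $\tilde z$ by an Armijo search on $f(y^{k+1},\cdot)$ from $z^k$ along a gradient-related direction $d^k$, with first trial step $\Lambda$ and sufficient decrease constant $\gamma$.

**Step 2(b).** Take any $z^{k+1}$ with $f(y^{k+1},z^{k+1})\le f(y^{k+1},\tilde z)$.

When the initial level set is compact, Theorem 6 of [12] gives a stationary limit point for every $\phi\ge1$. We ask how far this result can be strengthened to a rate of convergence.

The two ingredients suggest an answer. With a quadratic forcing function, pattern search finds an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ iterations [16] and converges linearly on strongly convex functions [7]. No expansion of the step is needed for this, and the method analysed in [11] has $\phi=1$. The gradient method has the same orders [6,14], and block gradient methods also converge linearly under strong convexity [3]. We show that Algorithm 1 with $\phi=1$ inherits neither bound.

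To our knowledge, the complexity of Algorithm 1 has not been studied. Methods and oracle bounds for convex problems with mixed information appear in [8,9], and examples that delimit the asymptotic theory of pattern search appear in [2]. The closest phenomenon we know of is the non-convergence of probabilistic direct search when its step shrinks too often [10]. There the polling directions are at fault. Here they positively span $\Re^n$ and the method does converge.

Except where stated otherwise, we work in the following setting.

**Assumption 1** The gradient of $f$ is 1-Lipschitz and $f(x^0)-f^*\le1$, where $f^*=\inf f$. Moreover, $\sigma(t)=st^2$ with $s>0$, a successful poll returns a best poll point, $d^k=-\nabla_zf(y^{k+1},z^k)$, $\Lambda=1$, $\gamma\le1/2$, $y^{k+1}=\tilde y$ and $z^{k+1}=\tilde z$.

Up to scaling, this is the choice $\Lambda=1/L$ for an $L$-Lipschitz gradient. The first Armijo trial is always accepted, so $z^{k+1}=z^k-\nabla_zf(y^{k+1},z^k)$. For $\mu\in(0,1)$ we write

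$$\kappa=1/\mu,\qquad\rho=1-\mu,\qquad r=\ln(1/\rho),\qquad\lambda=\ln(1/\theta).$$

Let $K_N(\varepsilon)$ be the supremum, over all $m$, $f$ and runs satisfying Assumption 1, of the first $k$ with $\|\nabla f(x^k)\|\le\varepsilon$. Define $K_S(\varepsilon)$ likewise for $\mu$-strongly convex functions and the test $f(x^k)-f^*\le\varepsilon^2$. Let $K_Q(\varepsilon)$ be the restriction of the latter to quadratics. For $\phi=1$ our main results are as follows.

| Class | Conditions | Worst-case iterations as $\varepsilon\to0$ |
|---|---|---|
| Strongly convex | $\theta\ge\rho$ | $O(\ln^2(1/\varepsilon))$ |
| Strongly convex | $\theta<\rho$ | $\Theta(\varepsilon^{1-\lambda/r})$ |
| Strongly convex quadratic | $\theta<\rho$, $\kappa\ge2$ | $\varepsilon^{1-\alpha}$, with $\alpha>1$ within absolute constant factors of $\sqrt{\kappa\lambda(1+\lambda)}$ |
| Nonconvex | none | $\exp\big((\frac43+o(1))\lambda\varepsilon^{-2}\big)$ |

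The letter $C$ and the $O$-notation stand for constants that may depend on $n$, $\mu$ and the parameters of the algorithm, but not on $m$, $f$ or $\varepsilon$. We write the examples for $n=1$. For larger $n$, add half the squared norm of the extra $y$ variables and start them at zero.

Section 2 shows the mechanism on an explicit quadratic, and Sect. 3 collects estimates for one iteration. Sections 4, 5 and 6 treat strongly convex, quadratic and nonconvex functions, and Sect. 6 also covers $\phi>1$. Technical proofs are in the appendix.

## 2 An illustrative example

Assumption 1 is not needed in this section. We adapt the tridiagonal function of Nesterov [14]. Order the variables as $(z_1,\dots,z_m,y)$ and put $q=(1-\sqrt\mu)/(1+\sqrt\mu)$. Let $A$ be the tridiagonal matrix with off-diagonal entries $-1$ and diagonal $(2,\dots,2,2-q)$, and define

$$H=\mu I+\frac\rho4A,\qquad x_i^*=\frac{q^i}{c},\qquad f(x)=\frac12(x-x^*)^\top H(x-x^*).$$

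Gershgorin's theorem gives $\mu I\preceq H\preceq I$. Since $4\mu q=\rho(1-q)^2$, we have $Hx^*=(\rho/(4c),0,\dots,0)^\top$.

**Proposition 2** *Let $\phi=1$ and $x^0=0$. Suppose that every $z^{k+1}$ lies in the span of the vectors $\nabla_zf(y^{i+1},z^i)$, $i\le k$. Then, whatever is chosen at Step 1(b),*

$$|y^k|\le ck\theta^m\Delta^0\quad\text{for all }k,\qquad\text{whereas}\qquad y^*=q^{m+1}/c.$$

*Proof* By induction, for $k\le m$ we have $y^k=0$, and $z^k$ is supported on its first $k$ coordinates. Indeed, if this holds for some $k<m$, then $0$ is the unique minimizer of $f(\cdot,z^k)$. The poll therefore fails, Step 1(b) cannot move $y$, and the new partial gradient is supported on the first $k+1$ coordinates. Hence $\Delta^m=\theta^m\Delta^0$.

For all $k$ we have $\|\nabla f(x^k)\|^2\le2f(x^0)\le1/(4c^2)$. Convexity then gives

$$c\,[f(x^k)-f(y^{k+1},z^k)]\le\tfrac12|y^{k+1}-y^k|,$$

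so (2) forces $|y^{k+1}-y^k|\le c\Delta^k$. □

Take $\kappa=100$, $m=50$, $\theta=1/2$ and $c=\Delta^0=1$. Then $y^*>3.5\cdot10^{-5}$, and Algorithm 1 needs more than $2\cdot10^{10}$ iterations to come within $10^{-5}$ of $x^*$. The gradient method with unit step needs at most 1200.

In pattern search alone, a small step certifies a small gradient. Here it only certifies a small $\nabla_yf$, and later changes in $z$ invalidate the certificate. Condition (2) then prevents the user from repairing the damage at Step 1(b).

## 3 Estimates for the two iteration maps

Put $e_k=\sqrt{f(x^k)-f^*}$. This sequence is nonincreasing.

**Proposition 3**

(i) *At a failure, $\|\nabla_yf(x^k)\|\le C\Delta^k$.*

(ii) *At a success, $\Delta^k\|\nabla f(x^k)\|\le C\,[f(x^k)-f(x^{k+1})]$.*

(iii) *At a failure,*
$$f(x^k)-f(x^{k+1})\ge\tfrac12\|\nabla_zf(x^k)\|^2+\tfrac14\|\nabla f(x^{k+1})-(\nabla_yf(x^k),0)\|^2.$$

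(iv) *If $f$ is $\mu$-strongly convex, then $e_{k+1}\le e_k-\Delta^k/C$ at a success and $e_{k+1}\le\rho e_k+C\Delta^k$ at a failure.*

*Proof* See the appendix. □

For $\phi=1$, we call *level* $j$ the set of iterations with $\Delta^k=\theta^j\Delta^0$. By sufficient decrease it is a finite interval $i_j\le k\le k_j$. Its only failure is $k_j$, and $i_{j+1}=k_j+1$. For strongly convex $f$, point (iv) yields

$$k_j-k\le Ce_k\theta^{-j}\qquad\text{for all }k\ge i_j.\tag{3}$$

Furthermore, for $\phi=1$ and any choices at Step 1(b), summing (2) gives

$$\|y^k-y^J\|\le c(k-J)\Delta^J+c\,[f(x^J)-f^*]\qquad\text{for all }k\ge J.\tag{4}$$

## 4 Strongly convex functions

**Theorem 4** *Let $\phi=1$. Then $K_S(\varepsilon)=O(\ln(1/\varepsilon))$ if $\theta>\rho$, and $K_S(\varepsilon)=O(\ln^2(1/\varepsilon))$ if $\theta=\rho$. If $\theta<\rho$, then*

$$K_S(\varepsilon)=\Theta(\varepsilon^{1-\lambda/r}).$$

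*The lower bound holds with $m=1$ and for any choices at Step 1(b).*

*Proof* Proposition 3(iv) gives $e_{i_{j+1}}\le\rho e_{i_j}+C\theta^j$. In the three cases, $e_{i_j}$ is therefore at most $C\theta^j$, $C(j+1)\theta^j$ and $C\rho^j$, respectively. Let $J$ be the first index at which this bound is at most $\varepsilon$. By (3), the number of iterations is at most

$$i_J\le\sum_{j<J}\big(1+Ce_{i_j}\theta^{-j}\big).$$

This is $O(J)$, $O(J^2)$ and $O((\rho/\theta)^J)$, respectively, which proves the upper bounds.

For the lower bound, let $a=4\varepsilon\sqrt{2/\mu}/\rho<1$, $x^0=(0,1)$ and

$$f(y,z)=\frac\mu2(y^2+z^2)+\frac\rho4\max\{a-y-z,0\}^2.$$

This function is $\mu$-strongly convex, has a 1-Lipschitz gradient and satisfies $f(x^0)-f^*\le\mu/2$. Its minimizer has $y^*=z^*=\rho a/2=2\varepsilon\sqrt{2/\mu}$.

For $z\ge a$ we have $\nabla f(0,z)=(0,\mu z)$. At such a point the poll fails, $y$ cannot move, and $z$ is multiplied by $\rho$. Let $J$ be the first index with $\rho^J<a$. Then

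$$y^J=0,\qquad\Delta^J=\theta^J\Delta^0\le a^{\lambda/r}\Delta^0,\qquad f(x^J)-f^*\le a^2.$$

By strong convexity, $f(x^k)-f^*\le\varepsilon^2$ requires $y^k\ge\varepsilon\sqrt{2/\mu}$. Since $a^2=O(\varepsilon^2)$, inequality (4) gives $k\ge\varepsilon^{1-\lambda/r}/C$ for small $\varepsilon$. □

With the customary value $\theta=1/2$, the uniform linear rate is thus lost as soon as $\kappa>2$.

## 5 Quadratic functions

The preceding example switches on the coupling between the blocks only when the step is already tiny. A quadratic cannot do so. While $y$ is at rest, its $y$-gradient is a constant plus a sum of decaying exponentials in $k$, and the question is how often such a sum can nearly vanish.

For $0<\theta<\rho<1$ define

$$G(\theta,\rho)=2\operatorname{arccosh}\frac{(1+\theta)\sqrt\rho}{\rho+\theta}=2\operatorname{arccosh}\frac{\cosh(\lambda/2)}{\cosh((\lambda-r)/2)}.\tag{5}$$

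We need two consequences of classical facts on polynomials. The second is in the spirit of the comparison theorems for Müntz polynomials [4].

**Proposition 5**

(i) *Let $P$ be a real polynomial of degree at most $J$, with $|P|\le1$ on the complex disc $|t|\le\theta$ and on $[\theta,\rho]$. Then $|P(1)|\le3e^{JG(\theta,\rho)}$.*

(ii) *Let $P$ have degree $N$ and $N$ distinct positive zeros, and let $0\le\nu_0<\dots<\nu_N$ be integers. There is a polynomial $\pi$ with nonnegative coefficients and $\pi(1)=1$ such that $P\pi$ is a linear combination of $t^{\nu_0},\dots,t^{\nu_N}$.*

*Proof* See the appendix. □

After a translation we may write $f(x)=\frac12x^\top Hx$ with $\mu I\preceq H\preceq I$. Set

$$S=H_{yy}-H_{yz}H_{zz}^{-1}H_{zy},\qquad M=I-H_{zz},\qquad w=z+H_{zz}^{-1}H_{zy}y.$$

Then $\mu I\preceq S\preceq I$ and $0\preceq M\preceq\rho I$, and

$$f=\tfrac12y^\top Sy+\tfrac12w^\top H_{zz}w,\qquad\nabla_yf=Sy+H_{yz}w,\tag{6}$$

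$$w^{k+1}=M\big(w^k+H_{zz}^{-1}H_{zy}(y^{k+1}-y^k)\big).\tag{7}$$

We begin with the lower bound. It improves on Sect. 2 because a poll fails as soon as $\nabla_yf$ is small compared with the step. The partial gradient need not vanish.

**Proposition 6** *Let $\phi=1$, $\theta<\rho$ and $\alpha_-=\lambda/G(\theta,\rho)$. Then $K_Q(\varepsilon)\ge\varepsilon^{1-\alpha_-+o(1)}$.*

*Proof* Fix $\eta$ with $0<\eta<\theta<\rho-\eta$. Put $\mathcal I=[\eta,\rho-\eta]$ and $G'=G(\theta,\rho-\eta)$. For $J\ge1$ let $\zeta=e^{-JG'}/3$, and consider the compact convex set

$$\mathcal B=\operatorname{conv}\{\pm(1,t,\dots,t^{J-1}):t\in\mathcal I\}+\prod_{k=0}^{J-1}[-\theta^k,\theta^k].$$

Its support function at the coefficient vector of $P(t)=\sum_{k<J}P_kt^k$ equals

$$\max_{\mathcal I}|P|+\sum_{k<J}|P_k|\theta^k.$$

This quantity bounds $|P|$ on the disc $|t|\le\theta$ and on $[\theta,\rho-\eta]$. By Proposition 5(i) it is at least $\zeta|P(1)|$, so $\zeta(1,\dots,1)\in\mathcal B$. By Carathéodory's theorem there are $m\le J+1$ points $t_i\in\mathcal I$ and real weights $\omega_i$ such that

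$$\sum_i|\omega_i|\le1,\qquad\Big|\zeta-\sum_i\omega_it_i^k\Big|\le\theta^k\quad(0\le k<J).\tag{8}$$

Define

$$H_{yy}=\frac{1+\mu}2,\qquad H_{zz}=\operatorname{diag}(1-t_i),\qquad(H_{zy})_i=\eta\sqrt{|\omega_i|}.$$

The diagonal entries of $H$ lie in $[\mu+\eta,1-\eta]$, and its off-diagonal part has norm at most $\eta$. Hence $\mu I\preceq H\preceq I$. Start from

$$y^0=\frac{\tau\zeta}S,\qquad w_i^0=-\frac\tau\eta\operatorname{sign}(\omega_i)\sqrt{|\omega_i|}.$$

Here $\tau\in(0,s\Delta^0)$ is independent of $J$ and satisfies $\tau^2(\mu^{-1}+\eta^{-2})\le2$, so that $f(x^0)\le1$.

Suppose that $k<J$ and that all earlier polls have failed. By (6)–(8),

$$|\nabla_yf(x^k)|=\tau\Big|\zeta-\sum_i\omega_it_i^k\Big|\le\tau\theta^k<s\Delta^k.$$

By convexity, poll $k$ fails too. Consequently $y^J=y^0\ge\tau\zeta$ and $\Delta^J=\theta^J\Delta^0$.

Choose the largest $J$ with $\tau\zeta\ge2\varepsilon\sqrt{2/\mu}$, so that $J=\ln(1/\varepsilon)/G'+O(1)$. Termination requires $|y^k|\le\varepsilon\sqrt{2/\mu}$. It therefore takes at least $\varepsilon\sqrt{2/\mu}/\Delta^J$ iterations, which is of order $\varepsilon^{1-\lambda/G'}$ for fixed $\eta$. Finally, $G'\to G(\theta,\rho)$ as $\eta\to0$. □

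For the upper bound we must allow failures at arbitrary times, with $y$ moving between them. Proposition 5(ii) deals with the irregular times.

**Proposition 7** *Let $\phi=1$, fix an integer $b\ge1$, and put*

$$G_0=\operatorname{arccosh}(2\rho^{-b}-1),\qquad G_1=\operatorname{arccosh}(2\rho^{-b}+1),\qquad\alpha(b)=\frac{b\lambda+G_1}{G_0}.$$

*Then $K_Q(\varepsilon)\le\varepsilon^{1-\alpha(b)-o(1)}$.*

*Proof* Write $\alpha=\alpha(b)>1$, and let the constants depend on $b$. By (6), $\|y^k\|$ and $\|w^k\|$ are at most $\sqrt{2/\mu}$. All steps from iteration $i_l$ onwards have length at most $\theta^l\Delta^0$. Hence (7) and $\|M\|\le\rho$ give

$$\|w^k-M^{k-i_l}w^{i_l}\|\le C\theta^l\qquad(k\ge i_l).\tag{9}$$

With $T_l=\lceil l\lambda/r\rceil$ we have $\rho^{T_l}\le\theta^l$, and so

$$\|w^k\|\le C\theta^l\qquad(k\ge i_l+T_l).\tag{10}$$

We first show that, for every $J$,

$$\|y^{k_J}\|\le C(J+1)\theta^{J/\alpha}.\tag{11}$$

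Let $N=\lfloor J\lambda/(b\lambda+G_1)\rfloor$ and $l=J-bN$. Then

$$\theta^l\le e^{-NG_1}\le e^{-NG_0}\le C\theta^{J/\alpha}.\tag{12}$$

If $k_J\ge i_l+T_l$, then (6), (10) and Proposition 3(i) give $\|Sy^{k_J}\|\le C\theta^l$, and (11) follows.

Otherwise, $y$ travels a distance of at most $T_l\theta^l\Delta^0$ between iterations $i_l$ and $k_J$. By (6), (9) and Proposition 3(i),

$$\|Sy^{k_J}+H_{yz}M^{k-i_l}w^{i_l}\|\le C(l+1)\theta^l\qquad\text{for }k=k_l,\dots,k_J.\tag{13}$$

Among these $bN+1$ failures, some $N+1$ are congruent modulo $b$. Write them as $\bar k+b\nu_i$, with $0=\nu_0<\dots<\nu_N$.

Let $P(t)=\mathsf T_N(2t\rho^{-b}-1)$, where $\mathsf T_N$ is the Chebyshev polynomial. Its zeros are simple and positive, $|P|\le1$ on $[0,\rho^b]$, and $P(1)=\cosh(NG_0)$. Its coefficients alternate in sign, so their absolute values sum to $|P(-1)|\le e^{NG_1}$.

Take $\pi$ from Proposition 5(ii) and write $P\pi=\sum_iv_it^{\nu_i}$. The coefficients of $\pi$ are nonnegative and sum to one. Therefore

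$$\sum_iv_i=\cosh(NG_0),\qquad\sum_i|v_i|\le e^{NG_1},\qquad\Big\|\sum_iv_iM^{b\nu_i}\Big\|\le1.$$

Combining the vectors in (13) with the weights $v_i$, we obtain

$$\cosh(NG_0)\,\|Sy^{k_J}\|\le\|w^{i_l}\|+C(l+1)\theta^le^{NG_1}\le C(J+1).$$

Together with (12), this proves (11).

Since $y^{i_{J+1}}=y^{k_J}$, relations (6), (10) and (11) imply, for all $j$,

$$e_{i_j+T_j}\le\|y^{i_j}\|+T_j\theta^j\Delta^0+C\theta^j\le C(j+1)\theta^{j/\alpha}.\tag{14}$$

By (3), level $j$ thus contains at most $C(j+1)\theta^{j/\alpha-j}$ iterations. Let $J$ be the first index for which the right-hand side of (14) is at most $\varepsilon$. Then $\theta^{-J}=\varepsilon^{-\alpha-o(1)}$, and the test is met by iteration

$$i_J+T_J\le C(J+1)^2\theta^{J/\alpha-J}=\varepsilon^{1-\alpha-o(1)}.\qquad\square$$

We can now state the main result on quadratics.

**Theorem 8** *Let $\phi=1$ and $\theta<\rho$, and put $\alpha_+=\inf_{b\ge1}\alpha(b)$. Then*

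$$0<\alpha_--1\le\liminf_{\varepsilon\to0}\frac{\ln K_Q(\varepsilon)}{\ln(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{\ln K_Q(\varepsilon)}{\ln(1/\varepsilon)}\le\alpha_+-1.$$

*For fixed $\kappa$, $\alpha_+/\alpha_-\to1$ as $\theta\to0$. If $\kappa\ge2$, then*

$$\tfrac14\sqrt{\kappa\lambda(1+\lambda)}\le\alpha_-\le\alpha_+\le2\sqrt{\kappa\lambda(1+\lambda)}.\tag{15}$$

*Proof* By (5), $G=G(\theta,\rho)<\lambda$, so $\alpha_->1$. The first claim now follows from Propositions 6 and 7. As $\theta\to0$, $G$ tends to $2\operatorname{arccosh}\rho^{-1/2}$, which equals $G_0$ for $b=1$. This proves the second claim.

The derivative of $\ln\cosh$ is $\tanh$, so (5) and the convexity of the exponential give

$$1+\frac{G^2}4\le\cosh^2\frac G2\le e^{r\tanh(\lambda/2)}\le1+\frac{\tanh(\lambda/2)}{\kappa-1}.$$

Also, $\tanh(\lambda/2)\le\min\{\lambda/2,1\}\le3\lambda/(2+2\lambda)$. For $\kappa\ge2$ we get $G^2\le12\lambda/(\kappa(1+\lambda))$, and the left inequality of (15) follows.

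For the right inequality take $b=\lceil1/\lambda\rceil$, so that $1\le b\lambda\le1+\lambda$. From $e^{br}=\cosh^2(G_0/2)\le e^{G_0^2/4}$ we get $G_0\ge2\sqrt{br}\ge2\sqrt{b/\kappa}$. Moreover, $G_1\le br+\ln6\le3b\lambda$. Hence

$$\alpha(b)\le2\lambda\sqrt{b\kappa}\le2\sqrt{\kappa\lambda(1+\lambda)}.\qquad\square$$

For $\theta=1/2$ and large $\kappa$, the two bounds are $\alpha_-\approx0.60\sqrt\kappa$ and $\alpha(3)\approx1.11\sqrt\kappa$. The corresponding quantity in Theorem 4 is $\lambda/r\approx0.69\,\kappa$.

**Remark 9** The dimension in Proposition 6 has to grow as $\varepsilon\to0$. To see this, repeat the proof of Proposition 7 with $b=1$ and with the monic polynomial $P$ whose simple zeros are the $N\le m$ distinct positive eigenvalues of $M$. Use $l=J-N-1$ and the failures $k_{l+1},\dots,k_J$. We have $MP(M)=0$, $P(1)\ge\mu^m$ and $|P(-1)|\le2^m$. Thus (11) holds with $\alpha=1$ and a constant depending on $m$. For fixed $m$, the complexity on quadratics is therefore $O(\ln^2(1/\varepsilon))$.

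## 6 Nonconvex functions and the effect of expansion

The constant $4/3$ below is that of the exact worst case of the gradient method [1]. The piecewise quadratic part of our example is of the type used there.

**Theorem 10** *If $\phi=1$, then*

$$\lim_{\varepsilon\to0}\varepsilon^2\ln K_N(\varepsilon)=\frac43\ln\frac1\theta.$$

*The lower bound holds with $m=1$, for functions with compact level sets, and for any choices at Step 1(b).*

*Proof* Let $K$ be the first index with $\|\nabla f(x^K)\|\le\varepsilon$, and let $J$ be the number of failures before it. Only $O(\ln(1/\varepsilon))$ failures have $\Delta^k>\varepsilon^2$. By Proposition 3(i) and (iii), every other failure with $k+1<K$ reduces $f$ by at least $\frac34(\varepsilon-C\varepsilon^2)^2$. Hence $J\le(\frac43+o(1))\varepsilon^{-2}$. By Proposition 3(ii), every success before $K$ reduces $f$ by at least $\theta^J\varepsilon/C$. So $K\le J+C\theta^{-J}/\varepsilon$, which is the upper bound.

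For the lower bound, fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For a large constant $R$, let

$$h'(z)=\begin{cases}-1+\operatorname{dist}(z,\mathbb Z),&z\le0,\\-1,&0\le z\le R,\\z-R-1,&z\ge R,\end{cases}$$

$$\Phi(y,z)=h(z)+\frac{y^2}{2R}-2R\Big(2+\sin\frac yR\Big)\chi\Big(\frac zR\Big).$$

The function $\Phi$ is continuously differentiable and coercive. For $0<z<R$ its Hessian is $O(1/R)$. Elsewhere, wherever it exists, the Hessian is diagonal with entries $O(1/R)$ and $\pm1$. Thus $\nabla\Phi$ is 1-Lipschitz for large $R$.

We have $\partial_z\Phi\le-1$ for $0\le z\le R$, and $\partial_y\Phi=y/R-2\cos(y/R)$ for $z\ge R$. For large $R$ it follows that

$$\|\nabla\Phi(y,z)\|\ge1\qquad\text{if }|y|\le1\text{ and }z\ge0.\tag{16}$$

Moreover, a unit gradient step in $z$ preserves the condition $z\ge0$.

Put $a=\varepsilon(1+\varepsilon)$, $C_\Phi=\Phi(0,0)-\min\Phi$ and $J=\lfloor\frac43(a^{-2}-C_\Phi)\rfloor$. Take

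$$f(x)=a^2\Phi(x/a),\qquad x^0=(0,-Ja).$$

Since $h$ decreases by $3/4$ between consecutive nonpositive integers, $f(x^0)-f^*\le1$.

For $z\le0$, the unique minimizer of $f(\cdot,z)$ is $0$. The first $J$ polls therefore fail, and for $k\le J$ we have $x^k=(0,(k-J)a)$ and $\|\nabla f(x^k)\|=a>\varepsilon$. By (16), termination at a later iteration $k$ requires $|y^k|>a$. Then (4) gives

$$a\le c(k-J)\theta^J\Delta^0+cC_\Phi a^2,$$

so $\ln k\ge J\lambda-O(\ln(1/\varepsilon))$. □

**Remark 11** Exponential behaviour does not require a special starting point. Let $n=1$, replace $h'$ by $-1$ on $z\le0$, and start anywhere in $[-1,1]\times[-1/(2a),-1/(4a)]$. For at least $1/(4a^2)$ iterations we have $z^k\le0$, and the $y$ iteration is pattern search on $y^2/(2R)$. During this time each failure has $|y^k|\le C\Delta^k$, so by sufficient decrease each level has at most $C$ iterations. When $z$ becomes positive, both $\Delta^k$ and $|y^k|$ are thus at most $C\exp(-\varepsilon^{-2}/C)$. By (16), termination takes at least $\exp(\varepsilon^{-2}/C)$ iterations for small $\varepsilon$.

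The last result shows that any expansion removes the difficulty, at a cost of order $1/\ln\phi$ as $\phi\downarrow1$. The upper bounds use a standard type of potential function; see, e.g., [5].

**Theorem 12** *Let $\phi>1$ and $\varepsilon\le1/2$. With a constant $C$ that remains bounded as $\phi\downarrow1$,*

$$K_N(\varepsilon)\le C\Big(1+\frac1{\ln\phi}\Big)\varepsilon^{-2},\qquad K_S(\varepsilon)\le C\Big(1+\frac1{\ln\phi}\Big)\ln\frac1\varepsilon.$$

*Conversely, $\liminf_{\varepsilon\to0}\varepsilon^2K_N(\varepsilon)\ge\frac43(1+\lambda/\ln\phi)$.*

*Proof* Let $V_k=f(x^k)-f^*+s(\Delta^k/\phi)^2$. A success does not increase $V_k$. At a failure, Proposition 3(i) and (iii) give

$$V_k-V_{k+1}\ge\tfrac12\|\nabla_zf(x^k)\|^2+s(1-\theta^2)(\Delta^k/\phi)^2\ge\big(\|\nabla f(x^k)\|^2+(\Delta^k)^2\big)/C.$$

Under strong convexity the last quantity is at least $V_k/C$. The number $J$ of failures before termination is therefore $O(\varepsilon^{-2})$ in general, and $O(\ln(1/\varepsilon))$ under strong convexity. Since $V_k\le V_0$ bounds $\Delta^k$, the number $U$ of successes satisfies $\phi^U\theta^J\le C$. The upper bounds follow.

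In the example of Theorem 10, the first $J=(\frac43+o(1))\varepsilon^{-2}$ polls still fail. In the next $i$ iterations, $y$ moves by at most $\theta^J\Delta^0\phi^i/(\phi-1)$. It must move by more than $a$, so $i\ge(J\lambda-O(\ln(1/\varepsilon)))/\ln\phi$. □

## 7 Concluding remarks

The convergence theorem of [12] cannot be supplemented, over its whole range of parameters, by a polynomial complexity bound or by a uniform linear rate on strongly convex quadratics. Under Assumption 1, such bounds hold for every $\phi>1$. For $\phi=1$ the first always fails, and the second fails whenever $\theta<1-1/\kappa$. As is usual in worst-case analysis, our examples depend on $\varepsilon$ and assume exact arithmetic.

If expansion is unwanted, there is a simple alternative: reduce the step after a failure only when $\|\nabla_zf(x^k)\|\le\Delta^k$. A reduction then implies $\|\nabla f(x^k)\|\le C\Delta^k$, so $\Delta^k\ge\varepsilon/C$ until termination. Every iteration without a reduction decreases $f$ by at least $\min\{s,1/2\}(\Delta^k)^2$. This restores the $O(\varepsilon^{-2})$ bound with $\phi=1$.

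Our lower bounds do not cover arbitrary choices at Step 2(b), such as exact minimization in $z$. The exact exponent for quadratics, between $\alpha_--1$ and $\alpha_+-1$, also remains open.

## Appendix A: Technical results

*Proof of Proposition 3* Since $D$ positively spans $\Re^n$, there is $\xi>0$ such that every $g\in\Re^n$ admits a $p\in D$ with $g^\top p\le-\xi\|g\|$. The decrease $\delta_y$ at the best poll point thus satisfies

$$\delta_y\ge\xi\Delta^k\|\nabla_yf(x^k)\|-\tfrac12(\Delta^k)^2.\tag{17}$$

At a failure $\delta_y<s(\Delta^k)^2$, which gives (i).

At a success $(\Delta^k)^2\le\delta_y/s$, so (17) yields $\Delta^k\|\nabla_yf(x^k)\|\le C\delta_y$. The gradient step gains $\delta_z\ge\frac12\|d^k\|^2$, and hence

$$\Delta^k\|\nabla_zf(x^k)\|\le\Delta^k(\|d^k\|+\Delta^k)\le\delta_z+\tfrac32(\Delta^k)^2\le\delta_z+C\delta_y.$$

Adding the two estimates proves (ii).

For (iii), the function $F=f+\frac12\|\cdot\|^2$ is convex with a 2-Lipschitz gradient. By [14, Theorem 2.1.5],

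$$F(x)\ge F(x')+\nabla F(x')^\top(x-x')+\tfrac14\|\nabla F(x)-\nabla F(x')\|^2.$$

Take $x=x^k$ and $x'=x^{k+1}$. Put $v=x-x'=(0,\nabla_zf(x))$ and $u=\nabla f(x')-(\nabla_yf(x),0)$. The inequality becomes

$$f(x)-f(x')\ge u^\top v+\tfrac14\|2v-u\|^2-\tfrac12\|v\|^2=\tfrac12\|v\|^2+\tfrac14\|u\|^2.$$

The first part of (iv) follows from (ii), since $\|\nabla f(x^k)\|\ge\sqrt{2\mu}\,e_k$ and $e_k^2-e_{k+1}^2\le2e_k(e_k-e_{k+1})$.

For the second part we use the following result of [15]. If $f$ is $\mu$-strongly convex with a 1-Lipschitz gradient, then

$$f(x-\nabla f(x))-f^*\le(1-\mu)^2(f(x)-f^*).$$

At a failure, $x^{k+1}$ is within $C\Delta^k$ of $x^k-\nabla f(x^k)$, by (i). The function $\sqrt{f-f^*}$ is 1-Lipschitz, because $\|\nabla f\|^2\le2(f-f^*)$. Hence $e_{k+1}\le\rho e_k+C\Delta^k$. □

*Proof of Proposition 5* (i) There is a real polynomial $Q$ of degree at most $J$ with

$$Q\Big(\frac t\theta+\frac\theta t\Big)=P(t)+P\Big(\frac{\theta^2}t\Big).$$

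Letting $t$ run over the circle $|t|=\theta$ and the interval $[\theta,\rho]$ shows that $|Q|\le2$ on $[-2,W]$, where $W=\rho/\theta+\theta/\rho$. The increasing affine map of $[-2,W]$ onto $[-1,1]$ sends $\theta+1/\theta$ to

$$\frac{2\rho(1+\theta)^2}{(\rho+\theta)^2}-1=\cosh G(\theta,\rho).$$

A real polynomial of degree at most $J$ bounded by one on $[-1,1]$ is bounded by $\mathsf T_J$ on $[1,\infty)$ [4]. Hence $|P(1)+P(\theta^2)|\le2\cosh(JG(\theta,\rho))$. Since $|P(\theta^2)|\le1$, the claim follows.

(ii) Let $t_1,\dots,t_N$ be the zeros of $P$ and put $t_0=t$. The determinant $\det(t_i^{\nu_j})_{i,j=0}^N$ is a linear combination of $t^{\nu_0},\dots,t^{\nu_N}$. It equals $\prod_{i<j}(t_j-t_i)$ times a Schur polynomial $\Sigma(t_0,\dots,t_N)$, which is nonzero and has nonnegative coefficients [13, Chap. I]. As a function of $t$, the product is a nonzero multiple of $P(t)$. It suffices to take $\pi(t)=\Sigma(t,t_1,\dots,t_N)/\Sigma(1,t_1,\dots,t_N)$. □
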